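# All Coordinates of a Diagonally Dominant System in Optimal Sublinear Time, with Applications to the Friedkin–Johnsen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the complexity of approximating the *entire* solution of an $n\times n$ diagonally dominant system $Sz=b$ in the maximum norm. We assume that each row is stored in order of magnitude, or together with its prefix sums. If $|S_{ii}|\ge\delta+\sum_{j\ne i}|S_{ij}|$ for all $i$ and $\kappa=\max_i|S_{ii}|/\delta$, we compute all coordinates to error $\varepsilon\|b\|_\infty/\delta$ in time
$$\tilde O\big(n\sqrt\kappa/\varepsilon+n/\varepsilon^2\big),$$
however dense $S$ is. In comparison, the local solver of Feng, Li and Peng spends $\tilde O(\kappa/\varepsilon^2)$ on each coordinate.

For symmetric systems with condition number $\kappa$, including graph Laplacians, we achieve error $\varepsilon\|z^*\|_\infty$ in the same time. The amortized cost is then $\sqrt\kappa$, although a single coordinate is known to require $\tilde\Omega(\kappa^2)$ queries. For nonsymmetric systems, this stronger guarantee costs $\tilde O(n\kappa/\varepsilon+n/\varepsilon^2)$. We prove matching lower bounds in all three settings, jointly in $n$, $\kappa$ and $\varepsilon$, up to the input size $n^2$. We also show that with unsorted rows and black-box random walk queries, repeating the local solver is optimal. As an application, we settle the complexity of computing all opinions in the weighted Friedkin–Johnsen model.

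## 1 Introduction

Diagonally dominant (DD) linear systems describe electrical networks, absorbing random walks and opinion dynamics. They can be solved in time nearly linear in the number of nonzero entries, in both the symmetric case [ST04] and the general case [CKP+16, CKK+18]. For a dense matrix this is still $n^2$ work for an answer of length $n$.

Andoni, Krauthgamer and Pogrow [AKP19] showed that one coordinate of a well-conditioned symmetric DD system can be estimated from a small part of the input. Feng, Li and Peng [FLP25] and Kwok, Wei and Yang [KWY25] extended this to nonsymmetric matrices. These algorithms simulate random walks whose length is about the condition number $\kappa$. At least linear dependence on $\kappa$ is necessary for one coordinate [FLP25].

This leaves open how much of the matrix must be read to solve the whole system. A local solver can be run $n$ times, but the walks then explore the same graph repeatedly. We show that much of this work can be shared, and we determine how much. At constant accuracy, the cost per coordinate falls to $\sqrt\kappa$.

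### 1.1 Main results

**The problem and computational model.** The *margin* of row $v$ of $S\in\mathbb R^{n\times n}$ is $\delta_v=|S_{vv}|-\sum_{w\ne v}|S_{vw}|$. The matrix is *DD* if all margins are nonnegative, *strictly DD* if all are positive, and *$\delta$-DD* if all are at least $\delta$. Entries may have any sign. Let $S_{\max}=\max_v|S_{vv}|$. For strictly DD matrices, let
$$\bar\kappa=\frac1n\sum_v\frac{|S_{vv}|}{\delta_v},\qquad \kappa_{\max}=\max_v\frac{|S_{vv}|}{\delta_v}.$$

**Definition 1.1 (sorted oracle).** The following queries have unit cost.

1. **Vertex query.** Given $v$, return $S_{vv}$, $b_v$, $\sum_{w\ne v}|S_{vw}|$, and the number of nonzero off-diagonal entries of row $v$.
2. **Neighbor query.** Given $v$ and $i$, return the position and value of the off-diagonal entry of row $v$ with the $i$-th largest magnitude. Ties are broken in a fixed, arbitrary way.

This is the matrix version of the adjacency model of Jin et al. [JKM+24]. For unweighted graphs it is the ordinary adjacency-list model. The oracle of [FLP25] lists neighbors in arbitrary order and offers a *random walk query*, which returns $w\neq v$ with probability proportional to $|S_{vw}|$. A standard way to implement that query is to store the prefix sums of each row, and our algorithms also work with such prefix sums in place of sorting (Remark 3.4). Theorem 1.6 shows that some such access is needed.

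We use exact arithmetic and assume $n\ge3$, $\kappa\geq 1$ and $0<\varepsilon<1$. Let $U=S_{\max}/\min_v|S_{vv}|$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $U$, $1/\varepsilon$, and $\kappa$ or $\kappa_{\max}$. Running times are in expectation, and our algorithms succeed with probability at least $1-1/n$.

#### 1.1.1 Algorithmic results

Our first theorem covers every strictly DD matrix.

**Theorem 1.2.** *Let $S$ be strictly DD and $z^*=S^{-1}b$. In time $\tilde O(n\sqrt{\bar\kappa}/\varepsilon+n/\varepsilon^2)$ one can compute $z$ with*
$$\|z-z^*\|_\infty\le\varepsilon\max_v|b_v|/\delta_v.$$

For a $\delta$-DD matrix, $\bar\kappa\le S_{\max}/\delta$ and the error is at most $\varepsilon\|b\|_\infty/\delta$. Cancellation can make $\|z^*\|_\infty$ much smaller than $\|b\|_\infty/\delta$. For symmetric matrices, error relative to $\|z^*\|_\infty$ nevertheless costs no more, and strict dominance is unnecessary.

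**Theorem 1.3.** *Let $S$ be symmetric and DD with positive diagonal $D$, and let $b$ lie in its range. Let $\mathcal S=D^{-1/2}SD^{-1/2}$ and $z^*=D^{-1/2}\mathcal S^+D^{-1/2}b$. Suppose we are given $\kappa$ such that every nonzero eigenvalue of $\mathcal S$ is at least $1/\kappa$. Then in time $\tilde O(n\sqrt\kappa/\varepsilon+n/\varepsilon^2)$ one can compute $z$ with $\|z-z^*\|_\infty\le\varepsilon\|z^*\|_\infty$.*

This $z^*$ is the solution studied in [AKP19], and any upper bound on the condition number of $\mathcal S$ is a valid $\kappa$. Without symmetry, the dependence on the condition number becomes linear.

**Theorem 1.4.** *Let $S$ be nonsingular and DD, and let $z^*=S^{-1}b$. Given $\kappa\ge\kappa_\infty(S):=\|S\|_\infty\|S^{-1}\|_\infty$, in time $\tilde O(n\kappa/\varepsilon+n/\varepsilon^2)$ one can compute $z$ with $\|z-z^*\|_\infty\le\varepsilon\|z^*\|_\infty$.*

**Comparison to [AKP19, FLP25].** The table gives the time per coordinate, without logarithmic factors.

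| Matrix and parameter $\kappa$ | Error | Local solver | This paper (amortized) |
|---|---|---|---|
| $\delta$-DD, $S_{\max}/\delta$ | $\varepsilon\lVert b\rVert_\infty/\delta$ | $\kappa/\varepsilon^2$ [FLP25] | $\sqrt\kappa/\varepsilon+1/\varepsilon^2$ |
| symmetric DD, spectral | $\varepsilon\lVert z^*\rVert_\infty$ | $\kappa^3/\varepsilon^2$ [AKP19] | $\sqrt\kappa/\varepsilon+1/\varepsilon^2$ |
| nonsingular DD, $\kappa_\infty$ | $\varepsilon\lVert z^*\rVert_\infty$ | $\kappa^3/\varepsilon^5$ [FLP25] | $\kappa/\varepsilon+1/\varepsilon^2$ |

Under additional sign conditions, [KWY25] improves the cubic dependence to quadratic. No worst-case bound for a local solver can match the last column. One coordinate needs $\Omega(\kappa)$ queries in the first setting [FLP25] and $\tilde\Omega(\kappa^2)$ in the second [AKP19].

#### 1.1.2 Lower bounds

All three theorems are optimal until it becomes cheaper to read the whole matrix. The bounds below concern the expected number of queries of algorithms with success probability $2/3$. They hold for all $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $\kappa\ge4$, where $n_0$ and $\varepsilon_0>0$ are absolute constants.

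**Theorem 1.5.** *Allow the sorted oracle together with random walk, prefix-sum and single-entry queries.*

*(a) Achieving $\|z-z^*\|_\infty\le\varepsilon$ requires $\Omega(\min\{n^2,\ n\sqrt\kappa/\varepsilon+n/\varepsilon^2\})$ queries. This holds even if $b\in\{\pm1\}^n$ and $S=I+L$, where $L$ is an undirected Laplacian with weighted degrees at most $(\kappa-1)/2$.*

*(b) Achieving $\|z-z^*\|_\infty\le\varepsilon\|z^*\|_\infty$ for strictly DD matrices with $\kappa_\infty(S)\le\kappa$ requires $\Omega(\min\{n^2,\ n\kappa/\varepsilon+n/\varepsilon^2\})$ queries.*

The instances in (a) have unit margins and $\|z^*\|_\infty\le1$, and all our condition numbers are at most $\kappa$ on them. So (a) matches Theorems 1.2 and 1.3. Part (b) matches Theorem 1.4 and separates symmetric from nonsymmetric systems quadratically in $\kappa$.

**Theorem 1.6.** *Allow only vertex queries, random walk queries, and neighbor queries in an arbitrary order (returning weights). Then achieving $\|z-z^*\|_\infty\le\varepsilon$ for $1$-DD systems with $S_{\max}\le\kappa$ and $\|b\|_\infty\le1$ requires $\Omega(\min\{n^2,\ n\kappa/\varepsilon^2\})$ queries.*

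In that model, one cannot substantially beat the better of reading everything and running [FLP25] at every vertex.

**Comparison to [Lee13].** The instances for Theorem 1.5(a) are random two-fold covers of complete bipartite graphs. Lee used these graphs for lower bounds on sublinear-time cut sparsification. Here we show that an approximate solution for one fixed right-hand side is already hard to find on them.

#### 1.1.3 Applications to the Friedkin–Johnsen opinion dynamics

In the Friedkin–Johnsen model [FJ90], each agent in a weighted network has an innate opinion $b_v\in[0,1]$ and repeatedly averages it with the opinions its neighbors express. The equilibrium is $z^*=(I+L)^{-1}b$, where $L$ is the possibly directed Laplacian. Sublinear algorithms for individual opinions appear in [NDP24, FLP25].

**Corollary 1.7.** *If the average weighted out-degree is at most $W$, all equilibrium opinions can be computed to additive error $\varepsilon$ in time*
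$$\tilde O\big(\min\{n^2,\ n\sqrt W/\varepsilon+n/\varepsilon^2\}\big).$$
*For $W\ge2$, $n\ge n_0$ and $\varepsilon\le\varepsilon_0/2$, this is optimal up to logarithmic factors, even on undirected graphs of maximum weighted degree $W$.*

*Proof.* Apply Theorem 1.2 with $\bar\kappa\le1+W$, or read the input and use [CKK+18]. For the lower bound, replace $b$ by $(b+\mathbf 1)/2$ in Theorem 1.5(a). This replaces $z^*$ by $(z^*+\mathbf 1)/2$. ∎

**Comparison to random spanning forests.** The closest earlier method for the whole vector samples rooted forests with Wilson's algorithm [Wil96, PABT20]. One forest costs $\sum_vS_{vv}(S^{-1})_{vv}$ steps in expectation. This is $O(n)$ on unweighted graphs [SZ23], so $\tilde O(n/\varepsilon^2)$ time was already known in that case. With weights, a forest can cost $\Omega(nW)$. This happens, for example, on a perfect matching of weight $W$ plus a dense graph of weighted degree $1$. On such inputs, forests, local solvers and nearly-linear-time solvers all give only $\tilde O(\min\{n^2,nW/\varepsilon^2\})$.

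### 1.2 Technical overview

**Algorithm overview.** We read the entries of row $v$ whose magnitude exceeds $\theta\delta_v$, sample the others, and solve the resulting sparse system. There are at most $n\bar\kappa/\theta$ large entries.

The samples must be allocated unevenly, because an error in a row is amplified each time a random walk returns to it. One transposed solve on the large entries gives numbers $c_v$ such that column $v$ of the inverse is bounded by $(1+\theta)c_v$. Sampling according to $c_v$ costs $\tilde O(n(1+\theta)/\varepsilon^2)$. Taking $\theta=\varepsilon\sqrt{\bar\kappa}$ balances the two costs.

The main difficulty is that the inverse of an unbiased sample is biased. Bounding this bias row by row loses a polynomial factor in $\kappa$. We instead express it through the distances between the absorption distributions of adjacent vertices. Along a walk, the squares of these distances have expected sum $O(\log n)$, however long the walk is. To apply this bound while the matrix changes, we reveal the samples in a random order.

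For symmetric matrices, a logarithmic energy estimate controls the variance even when the solution oscillates. The bias is controlled by the solution of a second linear system, which the same argument shows to be preserved.

**Proof overview of the lower bounds.** We hide independent bits in the matrix so that each query reveals at most one. An accurate output must nearly satisfy a certain linear equation whose coefficients involve many unread bits. Anti-concentration shows that this is unlikely.

### 1.3 Other related work

Keeping large entries and sampling small ones is a standard way to sparsify matrices [AHK06]. Our symmetric algorithm is a form of effective-resistance sampling [SS11]. Sublinear-time sparsifiers with additive error are given in [Lee13, JKM+24]. They control quadratic forms or the spectrum, rather than individual coordinates of a solution.

For policy evaluation from sampled transitions alone, the minimax sample size is $\tilde\Theta(n\kappa/\varepsilon^2)$ in our normalization [PW19, LWCC20].

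Lemma 3.2 is an entropy version of the total-variance argument of [AMK13], in the spirit of the entropy method for harmonic functions [BDKY15]. Kyng and Sachdeva [KS16] use a random order to control a martingale in Gaussian elimination.

## 2 Preliminaries

Write $\mathbf 1_v$ for the $v$-th standard basis vector. Fix a positive vector $\delta$ of margins. For a nonnegative matrix $A$ with zero diagonal, let
$$M(A)=\operatorname{diag}(\delta+A\mathbf 1)-A.$$

**Removing signs.** Every strictly DD system reduces to this form by the double cover of [Gre96]. First negate equations so that the diagonal is positive. For each $s=\pm1$, create a vertex $(v,s)$ with margin $\delta_v$ and right-hand side $sb_v$. For each nonzero $S_{vw}$ with $w\neq v$, add an arc of weight $|S_{vw}|$ from $(v,s)$ to $(w,-s\operatorname{sgn}S_{vw})$. The solution at $(v,s)$ is $sz_v^*$. The reduction preserves $\bar\kappa$, $\kappa_{\max}$ and oracle access. It preserves symmetry when the diagonal was already positive.

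**The inverse.** Let $M=M(A)$ and $G=M^{-1}$. The Neumann series gives $G\ge0$, and $M\mathbf 1=\delta$ gives $G\delta=\mathbf 1$. Hence $\pi_u(v):=G_{uv}\delta_v$ is a probability distribution, and
$$(Gb)_u=\sum_v\pi_u(v)\,b_v/\delta_v.\tag{1}$$
Also $G_{uv}\le G_{vv}$, since for $u\ne v$ the equation $M_{uu}G_{uv}=\sum_wA_{uw}G_{wv}$ prevents a positive maximum of column $v$ at $u$.

**Sparse solver.** We use the following result [CKK+18; CKP+16, Theorem 42]. Let $M$ be a nonsingular row- or column-DD matrix with $m$ nonzero entries. With high probability, one can find $x$ with $\|Mx-y\|_2\le\zeta\|y\|_2$ in time $m$ times a polylogarithm of $n$, $1/\zeta$, and the condition numbers of $M$ and of its diagonal. In all our calls these quantities are $\operatorname{poly}(nU\kappa_{\max}/\varepsilon)$. We check the residual and repeat if necessary, so the answer is always valid.

**Sampling from sorted lists.** We recall the method of [BP12]. Given $a_1\ge\dots\ge a_k>0$, put $\bar a_i=a_{2^j}$ for $2^j\le i<2^{j+1}$. This envelope is known after $O(\log k)$ probes. Since $a_i\le\bar a_i\le a_{\lceil i/2\rceil}$, we have $\sum\bar a_i\le2\sum a_i$. Rejection sampling therefore draws $i$ with probability proportional to $a_i$ in expected time $\tilde O(1)$. If all $a_i\le1$, geometric skips within each block, followed by rejection, select each $i$ independently with probability $a_i$ in expected time $\tilde O(1+\sum a_i)$.

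**Probabilistic tools.**

* *Freedman's inequality* [Fre75]. If a martingale has increments bounded by $R$ and total conditional variance at most $V$, then $\Pr[\max_t|Z_t-Z_0|\ge s]\le2\exp(-s^2/(2V+2Rs/3))$.
* *Matrix Bernstein inequality* [Tro12]. Let $X_i$ be independent centered symmetric $n\times n$ matrices with $\|X_i\|_2\le R$ and $\|\sum\mathbb EX_i^2\|_2\le V$. Then $\Pr[\|\sum X_i\|_2\ge s]$ is at most $n$ times the preceding bound.
* *Kolmogorov–Rogozin inequality* [Rog61]. Let $\xi_1,\dots,\xi_m$ be independent Bernoulli$(p)$ variables with $p\le1/2$, and let $|a_i|\ge a>0$. For every interval $\mathcal I$,
$$\Pr\Big[\sum_i a_i\xi_i\in\mathcal I\Big]=O\Big(\frac{1+|\mathcal I|/a}{\sqrt{mp}}\Big).\tag{2}$$

## 3 The Algorithms for DD Systems

We consider $M(A)z=b$. For a sufficiently large absolute constant $C$, put
$$\Lambda=C\ln(nU\kappa_{\max}/\varepsilon),\qquad\alpha=\varepsilon^2/\Lambda^4.$$

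**Basic subroutine.** Given $\theta>0$, call an arc $(v,w)$ *heavy* if $A_{vw}>\theta\delta_v$, and *light* otherwise. Write $A=H+B$ for the heavy and light parts, and define
$$\ell=B\mathbf 1,\qquad K=\big(\operatorname{diag}(\delta+\ell+H\mathbf 1)-H\big)^{-1},\qquad c_v=\sum_wK_{wv}.$$

> **Algorithm 1: Split$(\theta)$**
> 1. Query every vertex and read all heavy arcs. Compute $\ell=A\mathbf 1-H\mathbf 1$.
> 2. Use the sparse solver to find $x$ with $\|(K^{-1})^\top x-\mathbf 1\|_\infty\le1/3$.
> 3. Return $H$, $\ell$ and $\hat c=3x/2$.

There are at most $n\bar\kappa/\theta$ heavy arcs. Since $K\ge0$, we have $c\le\hat c\le2c$. The next lemma shows that $c$ controls the inverse for every arrangement of the light arcs.

**Lemma 3.1.** *We have $K\ell\le\mathbf 1$ and $\sum_vc_v\ell_v\le n$. Let $B'\ge0$ have zero diagonal, $B'\mathbf 1=\ell$ and $B'_{vw}\le\theta'\delta_v$ for all $v,w$. Let $G'=M(H+B')^{-1}$, with distributions $\pi'_u$. Then $G'=K+J$, where for all $u,v,w$,*
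$$0\le J_{uv}\le\theta'c_v,\qquad|J_{uv}-J_{wv}|\le\tfrac12\theta'c_v\|\pi'_u-\pi'_w\|_1.$$
*In particular, $G'_{uv}\le(1+\theta')c_v$.*

*Proof.* The first two claims follow from $K(\delta+\ell)=\mathbf 1$. Since $M(H+B')=K^{-1}-B'$, we have $G'=K+G'B'K$. Thus
$$J_{uv}=\sum_y\pi'_u(y)\psi_v(y),\qquad\psi_v(y)=\sum_x\frac{B'_{yx}}{\delta_y}K_{xv}\in[0,\theta'c_v].$$
Both bounds on $J$ follow. The last claim uses $K_{uv}\le c_v$. ∎

**Lemma 3.2 (entropy bound).** *For every matrix $M(A)$ and every $u$,*
$$\sum_{v,w}G_{uv}A_{vw}\|\pi_w-\pi_v\|_1^2\le2\ln n.$$

*Proof.* Row $v$ of $MG=I$ gives $M_{vv}\pi_v=\delta_v\mathbf 1_v+\sum_wA_{vw}\pi_w$, which writes $\pi_v$ as a mixture. Let $h_v$ be the entropy of $\pi_v$. The entropy identity for mixtures and Pinsker's inequality give
$$(Mh)_v=\delta_v\operatorname{KL}(\mathbf 1_v\|\pi_v)+\sum_wA_{vw}\operatorname{KL}(\pi_w\|\pi_v)\ge\tfrac12\sum_wA_{vw}\|\pi_w-\pi_v\|_1^2.$$
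Multiply by $G_{uv}$ and sum over $v$. The left side becomes $h_u\le\ln n$. ∎

**An algorithm for general matrices.** Here we resample each row while preserving its sum.

> **Algorithm 2: RowSample$(\theta,\mu)$**
> 1. Run Split$(\theta)$ and set $\tilde A=H$.
> 2. For each $v$ with $\ell_v>0$, set $m_v=\lceil\ell_v(\mu\hat c_v+\Lambda/(\theta\delta_v))\rceil$ and $\eta_v=\ell_v/m_v$.
> 3. For each such $v$, repeat $m_v$ times independently: draw $w$ from $q_v(w)=B_{vw}/\ell_v$ and add $\eta_v$ to $\tilde A_{vw}$.
> 4. Solve $M(\tilde A)z=b$ with the sparse solver.

**An algorithm for symmetric matrices.** Here we sample undirected edges.

> **Algorithm 3: EdgeSample$(\theta,\mu)$**
> 1. Run Split$(\theta)$ and set $\eta_v=1/(\mu\hat c_v)$.
> 2. Select each arc $(v,w)$ independently with probability $p_{vw}$. Here $p_{vw}=1$ for heavy arcs and $p_{vw}=\min\{1,A_{vw}/\eta_v\}$ for light arcs.
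> 3. If either arc of an edge $e=\{v,w\}$ is selected, set $\tilde A_e=A_e/p_e$, where $p_e=1-(1-p_{vw})(1-p_{wv})$. All other entries of $\tilde A$ are zero.
> 4. Solve $M(\tilde A)z=b$ with the sparse solver.

Since $\sum_v\hat c_v\ell_v\le2n$, both algorithms run in time $\tilde O(n(\bar\kappa/\theta+\mu))$ when $\mu\geq1$. We use three settings.

| Setting | Algorithm | $\theta$ | $\mu$ | Error scale $\beta$ |
|---|---|---|---|---|
| I | RowSample | $\varepsilon\sqrt{\bar\kappa}$ | $(1+3\theta)/\alpha$ | $\max_v\lvert b_v\rvert/\delta_v$ |
| II | RowSample | $\varepsilon$ | $(1+3\theta\kappa_{\max})/\alpha$ | $\lVert z^*\rVert_\infty$ |
| III ($A$ symmetric) | EdgeSample | $\varepsilon\sqrt{\kappa_{\max}}$ | $(1+3\theta)/\alpha$ | $\lVert z^*\rVert_\infty$ |

**Proposition 3.3.** *In each setting, $\|M(\tilde A)^{-1}b-z^*\|_\infty\le\varepsilon\beta/2$ with probability $1-O(n^2)\exp(-\Lambda/3)$.*

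Appendix A proves the proposition and derives Theorems 1.2–1.4 from it.

**Remark 3.4 (prefix sums).** Suppose rows are unsorted, but the prefix sums of their magnitudes are available. View row $v$ as consecutive intervals of lengths $A_{vw}$. Locating the multiples of $\theta\delta_v$ by binary search finds all heavy arcs. After their intervals are removed, a uniform point gives a sample from $q_v$.

For Algorithm 3, locate the multiples of $\eta_v/2$ in the remaining length $\ell_v$, and flip coins directly for the arcs found. Every other arc has $p_{vw}\le1/2$. A Poisson process of rate $2/\eta_v$ hits these arcs independently with probabilities $1-\exp(-2p_{vw})\ge p_{vw}$, and rejection corrects the probabilities. The running times change only by logarithmic factors.

## 4 The Lower Bounds

The instances for Theorem 1.5 consist of $\lfloor n/(4k)\rfloor$ independent blocks, where $k\le n/4$. Leftover vertices are isolated and have $S_{vv}=b_v=1$. Each block hides signs $x_{ij}$ for $(i,j)\in V_1\times V_2$, where $|V_1|=|V_2|=k$.

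**Symmetric blocks.** Fix $h\ge1/2$ and $p\le1/2$. Independently, let each $x_{ij}$ equal $-1$ with probability $p$. The vertices are $(i,s)$ for $i\in V_1\cup V_2$ and $s=\pm1$. Join $(i,s)$ to $(j,sx_{ij})$ by an edge of weight $h/k$. Set $S=I+L$ and $b_{(i,s)}=s$.

Write $x_{ji}=x_{ij}$. Then $z^*_{(i,s)}=sy_i$, where $Qy=\mathbf 1$ and
$$(Qy)_i=(1+h)y_i-\frac hk\sum_jx_{ij}y_j.\tag{3}$$
The sum runs over the side opposite to $i$. The matrix $Q$ is symmetric, $Q\succeq I$, and $\|y\|_\infty\le1$.

**Cyclic blocks.** Fix $h\ge2$ and let $\gamma=1-1/h$. The vertices are a hub $o$, the set $V_1$, and the pairs $(j,s)\in V_2\times\{\pm1\}$. A stochastic matrix $P$ moves

* from $o$ to a uniform $i\in V_1$;
* from $i$ to $(j,x_{ij})$ for a uniform $j\in V_2$;
* from $(j,s)$ to $o$.

Set $S=I-\gamma P$, so that $\kappa_\infty(S)\le2h$. Let $b_{(j,s)}=s$, and let $b$ vanish elsewhere in the block. If $\bar x$ is the average of the $k^2$ signs, then $z_o^*=\gamma^2\bar x+\gamma^3z_o^*$. Hence
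$$z_o^*=\lambda\bar x,\qquad\lambda=\frac{h\gamma^2}{1+\gamma+\gamma^2}\in[h/7,h/3].\tag{4}$$
Every other coordinate in the block has magnitude at most $1+|z_o^*|$.

In both constructions, the nonzero off-diagonal entries of a row have one common magnitude that does not depend on the signs. Listing neighbors by their index in $V_1\cup V_2$ is therefore a sorted order. Vertex and prefix-sum queries reveal nothing about the signs. Every other query can be answered by revealing at most one sign. Appendix B completes the proofs.

## A Omitted Proofs for Algorithms

In Sections A.1–A.3, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $C$. We condition on $\hat c$. The case $b=0$ is trivial, so we scale $b$ to have $\beta=1$.

### A.1 A concentration lemma

**Lemma A.1.** *Let $Z_0,\dots,Z_N$ be an adapted process with $1+\ln N\le\Lambda$. Suppose that for each $t<N$, the increment $\Delta=Z_{t+1}-Z_t$ satisfies, with $r=N-t$,*
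$$|\Delta|=O(\alpha),\qquad\mathbb E_t\Delta^2=O(\alpha\Lambda/r),\qquad|\mathbb E_t\Delta|=O\big(\varepsilon/(\Lambda^2r)\big).$$
*Then $\max_t|Z_t-Z_0|\le\varepsilon/2$ with probability at least $1-\exp(-\Lambda)$.*

*Proof.* Since $\sum_{r\le N}1/r\le\Lambda$, the total drift is $O(\varepsilon/\Lambda)\le\varepsilon/4$. The remaining martingale has increments $O(\alpha)$ and total conditional variance $O(\alpha\Lambda^2)=O(\varepsilon^2/\Lambda^2)$. By Freedman's inequality, it deviates by $\varepsilon/4$ with probability at most $2\exp(-\Omega(\Lambda^2))$. ∎

In our applications $N=O(n^2\kappa_{\max}\Lambda^4/\varepsilon^2)$, so the condition on $N$ holds.

### A.2 Proof of Proposition 3.3 in settings I and II

**Revealing the samples.** Write row $v$ of $B$ as a sum of $m_v$ *units*, each equal to $\eta_vq_v$, and let $N=\sum_vm_v$. At each step, choose a remaining unit uniformly at random. If it belongs to row $v$, draw $w\sim q_v$ and replace the unit by $\eta_v\mathbf 1_w$.

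Let $B_t$ be the light matrix after $t$ steps, and let $z^{(t)}=M(H+B_t)^{-1}b$. Then $B_t\mathbf 1=\ell$ for every $t$, and $H+B_N$ has the law of $\tilde A$. By the choice of $m_v$,
$$\eta_vc_v\le1/\mu,\qquad\eta_v\le\theta\delta_v/\Lambda.$$

The total sampled weight on $(v,w)$ has mean $B_{vw}\le\theta\delta_v$ and is a sum of independent terms in $[0,\theta\delta_v/\Lambda]$. By the Chernoff bound, it exceeds $2\theta\delta_v$ with probability at most $\exp(-\Lambda/3)$. So, except with probability $n^2\exp(-\Lambda/3)$,
$$(B_t)_{vw}\le3\theta\delta_v\quad\text{for all }v,w\tag{5}$$
holds at every time $t$. Stop the process the first time that (5) fails or $\|z^{(t)}\|_\infty>2$.

**One step.** Fix a vertex $u$ and a time $t$ before stopping, and let $r=N-t$. Write $G,\pi,z$ for the current inverse, distributions and solution. Lemma 3.1 applies with $\theta'=3\theta$. It gives $G=K+J$ and $0\le\eta_vG_{xv}\le\alpha$ for all $x,v$.

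For the next pair $(v,w)$, define
$$\omega=\eta_vG_{uv},\qquad X=z_w-\sum_xq_v(x)z_x,\qquad Y=\eta_v\Big(G_{wv}-\sum_xq_v(x)G_{xv}\Big).$$
Then $\omega\le\alpha$, $|X|\le4$ and $|Y|\le\alpha\le1/2$. The matrix changes by $-\eta_v\mathbf 1_v(\mathbf 1_w-q_v)^\top$. By the Sherman–Morrison formula, $z_u$ changes by
$$\Delta=\frac{\omega X}{1-Y}=\omega X+\frac{\omega XY}{1-Y}.$$
Given $v$, the variable $X$ has mean zero. Therefore
$$|\Delta|\le8\alpha,\qquad\mathbb E_t\Delta^2\le4\,\mathbb E_t[\omega^2X^2],\qquad|\mathbb E_t\Delta|\le2\,\mathbb E_t[\omega|XY|].\tag{6}$$

If $r_v$ units remain in row $v$, then $r_v\eta_vq_v(w)\le(B_t)_{vw}$. So every function $\varphi\ge0$ satisfies
$$\mathbb E_t[\omega\,\varphi(v,w)]\le\frac1r\sum_{v,w}G_{uv}(B_t)_{vw}\varphi(v,w).$$
This gives three estimates:
$$\mathbb E_t\big[\omega\|\pi_w-\pi_v\|_1^2\big]\le\frac{2\ln n}r,\qquad\mathbb E_t\Big[\omega\frac{K_{wv}}{c_v}\Big]\le\frac{3\theta}r,\qquad\mathbb E_t[\omega]\le\frac{\kappa_{\max}}r.\tag{7}$$
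The first is Lemma 3.2 for the current matrix. The second uses (5), $\sum_wK_{wv}=c_v$ and $G\delta=\mathbf 1$. The third uses $\ell\le\kappa_{\max}\delta$.

**Setting I.** By (1), $|z_w-z_v|\le\|\pi_w-\pi_v\|_1$. Given $v$, the second moment of $X$ is at most that of $z_w-z_v$. Hence $\mathbb E_t[\omega X^2]\le2\ln n/r$.

Likewise, given $v$, the second moment of $Y$ is at most that of $\eta_v(G_{wv}-J_{vv})$. By Lemma 3.1 and $K_{wv}\le c_v$,
$$\eta_v^2(G_{wv}-J_{vv})^2\le\frac1{\mu^2}\Big(\frac{2K_{wv}}{c_v}+\frac92\theta^2\|\pi_w-\pi_v\|_1^2\Big).$$
So (7) gives
$$\mathbb E_t[\omega Y^2]\le\frac{6\theta+9\theta^2\ln n}{\mu^2r}\le\frac{\alpha^2\ln n}r.$$
By (6) and Cauchy–Schwarz, both $\mathbb E_t\Delta^2$ and $|\mathbb E_t\Delta|$ are $O(\alpha\ln n/r)$.

**Setting II.** Lemma 3.1 gives $G_{uv}^2\le2K_{uv}^2+2J_{uv}^2\le c_v(2K_{uv}+6\theta G_{uv})$. Using $r_v\eta_v\le\ell_v$ and $K\ell\le\mathbf 1$, we get
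$$\mathbb E_t[\omega^2]\le\frac1{\mu r}\sum_v\ell_v(2K_{uv}+6\theta G_{uv})\le\frac{2+6\theta\kappa_{\max}}{\mu r}=\frac{2\alpha}r.$$
Also, by (7),
$$\mathbb E_t[\omega|Y|]\le2\,\mathbb E_t[\omega\eta_vG_{wv}]\le\frac2\mu\,\mathbb E_t\Big[\omega\Big(\frac{K_{wv}}{c_v}+3\theta\Big)\Big]\le\frac{6\theta(1+\kappa_{\max})}{\mu r}\le\frac{4\alpha}r.$$
Since $|X|\le4$, both $\mathbb E_t\Delta^2$ and $|\mathbb E_t\Delta|$ are $O(\alpha/r)$.

**Conclusion.** In both settings, Lemma A.1 applies to each coordinate of the stopped process. Except with probability $n\exp(-\Lambda)$, that process stays within $\varepsilon/2$ of $z^*$, including at the stopping time. Since $\|z^*\|_\infty\le1$, the norm condition then never causes a stop. If (5) also holds throughout, the process reaches time $N$, which proves the claim. ∎

### A.3 Proof of Proposition 3.3 in setting III

Write $\kappa=\kappa_{\max}$, and let $M,G,\pi$ refer to the original matrix. For an edge $e=\{v,w\}$, put
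$$\chi_e=\mathbf 1_v-\mathbf 1_w,\qquad R_e=\chi_e^\top G\chi_e,\qquad\eta_e=\min\{\eta_v,\eta_w\},\qquad\xi_e=\tilde A_e-A_e.$$
The $\xi_e$ are independent and centered. If $p_e=1$ then $\xi_e=0$. Otherwise $p_e\ge A_e/\eta_e$. In both cases, $|\xi_e|\le\eta_e$ and $\mathbb E\xi_e^2\le A_e\eta_e$.

**An auxiliary right-hand side.** We have $R_e=(G_{vv}-G_{wv})+(G_{ww}-G_{vw})$, and both terms are nonnegative. Lemma 3.1 with $\theta'=\theta$ gives
$$\eta_eR_e\le2\alpha,\qquad\eta_eR_e\le\big(2+\theta\|\pi_v-\pi_w\|_1\big)/\mu.\tag{8}$$
For the analysis only, define the fixed vector $\rho_v=\sum_{e\ni v}A_e(\eta_eR_e)^2$. By (8), Lemma 3.2 and $A\mathbf 1\le\kappa\delta$,
$$\|G\rho\|_\infty\le\frac{8\kappa+4\theta^2\ln n}{\mu^2}=O(\varepsilon^2/\Lambda^7).\tag{9}$$
The last step uses $\theta^2\le\kappa$ and $\mu\ge\sqrt\kappa\,\Lambda^4/\varepsilon$.

**Revealing the samples.** Reveal the $N\le n^2$ variables $\xi_e$ in a uniformly random order. Let $M_t=M+\sum\xi_e\chi_e\chi_e^\top$, summed over the first $t$ edges.

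Fix the order and $t$. By (8), each matrix $\xi_eG^{1/2}\chi_e\chi_e^\top G^{1/2}$ has norm at most $2\alpha$. The sum of their expected squares is at most $2\alpha\,G^{1/2}(\sum_eA_e\chi_e\chi_e^\top)G^{1/2}\preceq2\alpha I$. The matrix Bernstein inequality and a union bound over $t$ show that, except with probability $\exp(-\Lambda)$,
$$(1-\varepsilon/2)M\preceq M_t\preceq(1+\varepsilon/2)M\tag{10}$$
holds at every time.

Stop the process the first time that (10) fails or $\|M_t^{-1}f\|_\infty>2\|Gf\|_\infty$ for some $f\in\{b,\rho\}$.

**A logarithmic energy bound.** Fix $u$ and a time $t$ before stopping. Let $A'$ be the current weights, and put
$$G'=M_t^{-1},\qquad g=G'\mathbf 1_u,\qquad\bar g_e=\max\{g_v,g_w\},\qquad R'_e=\chi_e^\top G'\chi_e.$$
By (10), $R'_e\le2R_e$ and $g_v\le G'_{vv}\le2G_{vv}$. Hence $\eta_e\bar g_e\le2\alpha$.

The vector $g$ is positive on the current connected component of $u$ and zero elsewhere. All sums below are restricted to that component. We use the inequality $(x-y)^2/\max\{x,y\}\le(x-y)(\ln x-\ln y)$, then $M_tg=\mathbf 1_u$, and then Jensen's inequality for the distribution $(\delta_vg_v)_v$:
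$$\begin{aligned}\sum_eA'_e\frac{(\chi_e^\top g)^2}{\bar g_e}&\le\sum_eA'_e(\chi_e^\top g)(\chi_e^\top\ln g)\\&=\ln g_u+\sum_v\delta_vg_v\ln\frac1{g_v}\le\ln\Big(g_u\sum_v\delta_v\Big)\le\Lambda.\end{aligned}\tag{11}$$
The last step uses $g_u\le1/\delta_u$ and $\delta_v/\delta_u\le U\kappa$.

**One step.** Fix a nonzero $f\in\{b,\rho\}$ and let $z=G'f/\|Gf\|_\infty$, so that $|\chi_e^\top z|\le4$. If the next edge is $e$, the Sherman–Morrison formula shows that $z_u$ changes by
$$\Delta=-\frac{\xi_e(\chi_e^\top g)(\chi_e^\top z)}{1+\xi_eR'_e}.$$
Since $|\xi_e|R'_e\le4\alpha\le1/2$, we have $|\Delta|\le8\eta_e\bar g_e\le16\alpha$.

Each of the $r=N-t$ unrevealed edges is equally likely to be next, and each has $A'_e=A_e$. By (11),
$$\mathbb E_t\Delta^2\le\frac{64}r\sum_{e\text{ unrevealed}}A_e\eta_e(\chi_e^\top g)^2\le\frac{128\alpha\Lambda}r.$$

For the drift, $\mathbb E\xi_e=0$ implies
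$$\Big|\mathbb E\frac{\xi_e}{1+\xi_eR'_e}\Big|=\mathbb E\frac{\xi_e^2R'_e}{1+\xi_eR'_e}\le4A_e\eta_eR_e.$$
Cauchy–Schwarz, (11) and $\bar g_e\le g_v+g_w$ now give
$$|\mathbb E_t\Delta|\le\frac{16}r\sum_{e\text{ unrevealed}}A_e\eta_eR_e|\chi_e^\top g|\le\frac{16}r\Big(\Lambda\sum_eA_e\bar g_e(\eta_eR_e)^2\Big)^{1/2}\le\frac{16}r\sqrt{\Lambda\,(G'\rho)_u}.$$
The process has not stopped, so $(G'\rho)_u\le2\|G\rho\|_\infty$. By (9), the drift is $O(\varepsilon/(\Lambda^3r))$.

**Conclusion.** Apply Lemma A.1 to the stopped process for every $u$ and both choices of $f$. Except with probability $2n\exp(-\Lambda)$,
$$\|M_t^{-1}f-Gf\|_\infty\le\tfrac\varepsilon2\|Gf\|_\infty$$
holds up to and including the stopping time. Neither norm condition can then cause a stop. If (10) also holds throughout, the process reaches time $N$. Taking $f=b$ proves the claim. ∎

### A.4 Proofs of Theorems 1.2, 1.3 and 1.4

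By (1), the error of the final sparse solve is at most the largest ratio of a residual entry to its margin. Also $\|z^*\|_\infty\ge\max_v|b_v|/(2\kappa_{\max}\delta_v)$. An inverse-polynomial relative residual therefore adds at most $\varepsilon\beta/2$ to the error in each setting.

Setting I now proves Theorem 1.2. Settings II and III give error $\varepsilon\|z^*\|_\infty$ for strictly DD systems, in the times claimed in Theorems 1.4 and 1.3 respectively, with $\kappa_{\max}$ in place of $\kappa$.

To finish, we shift the diagonal as in [FLP25]. We use a shift independent of $\varepsilon$ and correct it by iteration. Let $D$ be the diagonal of $S$, which is nonsingular under either theorem's assumptions. Put
$$\sigma=\frac1{3\kappa},\qquad S_\sigma=S+\sigma D,\qquad T=\sigma S_\sigma^{-1}D.$$
Row $v$ of $S_\sigma$ has margin at least $\sigma|S_{vv}|$. So $\kappa_{\max}(S_\sigma)\le1+3\kappa$, and (1) applied to the double cover gives $\|T\|_\infty\le1$. We claim that
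$$\|T^kz^*\|_\infty\le2^{-k}\sqrt{nU}\,\|z^*\|_\infty.\tag{12}$$

* In Theorem 1.4, $E=\sigma S^{-1}D$ has $\|E\|_\infty\le1/3$. So $T=(I+E)^{-1}E$ has $\|T\|_\infty\le1/2$.
* In Theorem 1.3, $D^{1/2}TD^{-1/2}=\sigma(\mathcal S+\sigma I)^{-1}$. This matrix preserves the range of $\mathcal S$, which contains $D^{1/2}z^*$, and has spectral norm at most $1/2$ there. Converting norms gives (12).

Let $k=\lceil\log_2(2\sqrt{nU}/\varepsilon)\rceil$, $\varepsilon'=\varepsilon/(6k)$ and $x_0=0$. For $j=1,\dots,k$, define $y_j=S_\sigma^{-1}(b+\sigma Dx_{j-1})$. Using setting II or III with fresh randomness, compute $x_j$ with $\|x_j-y_j\|_\infty\le\varepsilon'\|y_j\|_\infty$. All calls succeed with probability at least $1-1/n$.

We have $y_j-z^*=T(x_{j-1}-z^*)$. By induction, $\|x_j-z^*\|_\infty\le(1+3j\varepsilon')\|z^*\|_\infty$ and $\|y_j\|_\infty\le3\|z^*\|_\infty$. Finally,
$$x_k-z^*=-T^kz^*+\sum_{j=1}^kT^{k-j}(x_j-y_j),$$
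whose norm is at most $(\varepsilon/2+3k\varepsilon')\|z^*\|_\infty=\varepsilon\|z^*\|_\infty$. ∎

## B Omitted Proofs for Lower Bounds

The *transcript* consists of the random choices of the algorithm and oracle, together with all revealed data. It determines the output $z$. If the hidden signs are independent, then given the transcript, the unrevealed signs remain independent with their original law. When we apply (2) to some of them, we also condition on the others. Below, $c>0$ is a sufficiently small constant, and $n_0,\varepsilon_0$ are chosen last.

### B.1 Proof of Theorem 1.5

For each family below, suppose an algorithm makes at most $nk/160$ queries in expectation. There are at least $n/(8k)$ blocks. By Markov's inequality, with probability at least $0.9$, at most half of the signs of a uniformly random block are revealed. The same holds for the $k$ signs $(x_{ij})_j$ of a uniformly random $i\in V_1$ in that block. We show that the success probability is below $2/3$, so $\Omega(nk)$ queries are necessary.

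For symmetric blocks, write $\hat y_i=z_{(i,1)}$.

**The term $n/\varepsilon^2$.** Use symmetric blocks with $h=p=1/2$ and $k=\lfloor\min\{n/4,c/\varepsilon^2\}\rfloor$. By (3), every $y_j\ge1/3$. Success implies that every $\hat y_j\ge1/4$ and that $|(Q\hat y)_i-1|\le2\varepsilon$ for the chosen $i$.

Fix a transcript with every $\hat y_j\ge1/4$ and at least $k/2$ unrevealed signs in row $i$. Flipping any of these signs changes $(Q\hat y)_i$ by at least $1/(4k)$. By (2), the conditional probability of success is $O(1/\sqrt k+\varepsilon\sqrt k)\le0.1$. So the success probability is at most $0.2$.

**The term $n\sqrt\kappa/\varepsilon$.** Use symmetric blocks with
$$h_0=\frac{\kappa-1}2,\qquad k=\Big\lfloor\min\Big\{\frac n4,\frac{c\sqrt{h_0}}\varepsilon\Big\}\Big\rfloor,\qquad h=\min\{h_0,c^2k^2\},\qquad p=\frac{10^{-4}}h.$$
For large $n_0$ and small $\varepsilon_0$, we have $h\ge1/2$, $\sqrt h/k\le c$ and $\varepsilon k/\sqrt h\le c$.

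Let $t$ be the number of negative signs in the chosen block. With probability at least $0.9$, we have $t\le10^{-3}k^2/h$. On this event,
$$\mathbf 1^\top(Q-I)\mathbf 1=4ht/k\le k/250,\qquad\|Q\mathbf 1\|_1=2k+4ht/k\le3k.$$
The vector $y$ minimizes $\|f-\mathbf 1\|_2^2+f^\top(Q-I)f$ over $f$. Comparing with $f=\mathbf 1$ gives $\|y-\mathbf 1\|_2^2\le k/250$. So fewer than $k/10$ coordinates of $y$ are below $1/2$.

Suppose in addition that the algorithm succeeds and reveals at most half of the block's signs. Then both of the following hold.

1. At least $k^2/4$ unrevealed pairs $(i,j)$ satisfy $\hat y_i+\hat y_j\ge1/2$.
2. $|\mathbf 1^\top Q\hat y-2k|=|(Q\mathbf 1)^\top(\hat y-y)|\le3k\varepsilon$.

The first statement is determined by the transcript. Fix a transcript for which it holds, without conditioning on $t$. We have
$$\mathbf 1^\top Q\hat y=\sum_i\hat y_i+\frac{2h}k\sum_{\substack{(i,j)\in V_1\times V_2\\x_{ij}=-1}}(\hat y_i+\hat y_j).$$
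This expression contains at least $k^2/4$ independent Bernoulli$(p)$ variables with coefficients at least $h/k$. By (2), the second statement has conditional probability
$$O\Big(\frac{1+\varepsilon k^2/h}{k/\sqrt h}\Big)=O(c)\le0.1.$$
So the success probability is at most $0.3$. This completes part (a).

**The term $n\kappa/\varepsilon$.** Use cyclic blocks with $h=\min\{\kappa/2,\lfloor n/4\rfloor\}$ and $k=\lfloor\min\{n/4,ch/\varepsilon\}\rfloor\ge h$. In each block, draw uniform signs conditioned on $|\bar x|\le10/k$. By Chebyshev's inequality, this event has probability at least $0.99$. By (4), $\|z^*\|_\infty\le5$.

Let $\mathcal E$ be the event that, in the chosen block, at most half of the signs are revealed and $|z_o-z_o^*|\le5\varepsilon$. The success probability is at most $\Pr[\mathcal E]+0.1$.

Remove the conditioning in the chosen block only. This changes $\Pr[\mathcal E]$ by at most $0.01$. The signs of that block are now independent, and flipping one changes $z_o^*$ by at least $2h/(7k^2)$. By (2), $\mathcal E$ now has probability $O(1/k+\varepsilon k/h)\le0.1$. So the success probability is at most $0.21$.

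This gives the bound $\Omega(\min\{n^2,n\kappa/\varepsilon\})$. The remaining term of part (b) follows from part (a). ∎

### B.2 Proof of Theorem 1.6

Let $m=\lfloor n/4\rfloor$, $k=\lfloor\min\{m,c/\varepsilon^2\}\rfloor$ and $h=\lfloor\min\{\kappa-3,m/k\}\rfloor$. Then $kh=\Omega(\min\{n,\kappa/\varepsilon^2\})$. We take $S=I+L$ for the following directed graph, padded with isolated vertices.

There are sinks $(j,s)$ for $j\in[kh]$ and $s=\pm1$, with $b_{(j,s)}=s$. All other entries of $b$ are zero. There are also $m$ pairs $v,v'$, joined in both directions by arcs of weight $h$.

For each pair, independently choose uniform signs $x_{vj}$ and a uniform $k$-subset $F_v\subseteq[kh]$. Add an arc from $v$ to $(j,x_{vj})$ for every $j$. Its weight $a_{vj}$ is $1/k$ if $j\in F_v$, and $1/(2kh)$ otherwise. These arcs are listed in order of $j$, followed by the arc to $v'$.

The total $a=\sum_ja_{vj}$ is a fixed number in $[1,3/2]$, so $S_{\max}\le\kappa$. Eliminating $z^*_{v'}$ gives
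$$z_v^*=\frac{\sum_ja_{vj}x_{vj}}{1+a+h/(1+h)}.$$
Flipping a sign $x_{vj}$ with $j\in F_v$ therefore changes $z_v^*$ by at least $1/(2k)$.

Suppose an algorithm makes at most $mkh/1000$ queries in expectation, and choose a pair $v,v'$ uniformly. With probability at least $0.9$, row $v$ receives at most $kh/100$ queries.

The probability of a transcript depends on $F_v$ only through the revealed indices. So the unrevealed part of $F_v$ remains uniform among the unrevealed indices. Among the first $kh/100$ queries to row $v$, a neighbor query thus finds a new member of $F_v$ with conditional probability at most $2/h$. A random walk query does so with probability at most $1/h$. These queries find at most $k/50$ members in expectation, and more than $k/2$ with probability at most $0.04$.

Now condition on $F_v$ and on a transcript that leaves at least $k/2$ of its members unrevealed. By (2),
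$$\Pr\big[|z_v-z_v^*|\le\varepsilon\big]=O(1/\sqrt k+\varepsilon\sqrt k)\le0.1.$$
The success probability is therefore at most $0.24$, and $\Omega(mkh)=\Omega(\min\{n^2,n\kappa/\varepsilon^2\})$ queries are necessary. ∎
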